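# PRIMAL OR DUAL DIMENSION AND SUBSEQUENTIAL RATES IN CONVEX PROGRESSIVE HEDGING

Claude

*Autonomous unpublished manuscript*

On a convex problem that has a solution with a multiplier, the steps of the progressive hedging algorithm with a fixed penalty are known to be $o(\nu^{-1/2})$. This paper shows that a larger exponent is reached along a subsequence whenever either the implementable policies or the information prices form a space of finite dimension at most $m$. The other space may be infinite-dimensional. Every exponent below
$$\alpha_m=\min_{q\ge1}\frac{q^m+2}{2q^{m-1}+2}$$
is reached, and for each $m\ge 8$ this threshold is exact, even among problems with two scenarios. Apart from an initial stretch, the iterations that come within a given factor of the classical bound lie in at most $m$ windows of controlled logarithmic length. For the full sequence, $o(\nu^{-1/2})$ cannot be improved even when $m=1$. The threshold $\alpha_m$ also applies to firmly nonexpansive mappings of $\mathbb R^{2m+1}$ with a fixed point, and is again exact for $m\ge8$.

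*Key words.* Progressive hedging, scenario decomposition, convergence rates, proximal point algorithm, convex interpolation.

**1. Introduction.** A model of optimization under uncertainty can be large in two ways. It may have many scenarios, or it may have many decisions on which the scenarios must agree. A modeler can add scenarios indefinitely without changing the number of decisions to be taken now. One would like to know which of these sizes limits the speed of a method that solves the scenarios separately and then reconciles them.

To formulate the question, let $S$ be a finite set of scenarios with weights $p_s>0$ summing to 1. Each scenario has a convex cost $f_s$ and a closed convex feasible set $C_s\subset\mathbb R^n$. The policies $X:S\to\mathbb R^n$ form a space $\mathscr E$ with inner product $\langle X,X'\rangle=\sum_s p_sX(s)\cdot X'(s)$. Those that use no hindsight, the *implementable* policies, form a subspace $\mathscr N$. Its orthogonal complement $\mathscr M$ is the space of *information prices*. Put $F(X)=\sum_s p_sf_s(X(s))$ if $X(s)\in C_s$ for all $s$, and $F(X)=\infty$ otherwise. The problem is
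$$(\mathscr P)\qquad \text{minimize } F(X)\text{ over all }X\in\mathscr N .$$

The progressive hedging algorithm of Rockafellar and Wets [1], with penalty $r>0$, generates pairs $(\hat X^\nu,W^\nu)\in\mathscr N\times\mathscr M$. Their main result [1, Theorem 5.1] shows that if $(\mathscr P)$ has a solution with a multiplier, then the pairs converge to such a solution and multiplier $(X^*,W^*)$. It also shows that, in the norm $\|(X,W)\|_r=(\|X\|^2+r^{-2}\|W\|^2)^{1/2}$, the step lengths
$$\Delta_\nu=\|(\hat X^\nu,W^\nu)-(\hat X^{\nu-1},W^{\nu-1})\|_r \tag{1.1}$$
never increase. These lengths measure the violation of the optimality conditions.

Let $R=\|(\hat X^0,W^0)-(X^*,W^*)\|_r$. The estimates of Brézis and Lions [2], He and Yuan [3], and Davis and Yin [4] give
$$\Delta_\nu\le R\,\nu^{-1/2},\qquad \Delta_\nu=o(\nu^{-1/2}). \tag{1.2}$$
Gu and Yang [5] found the best constant in the first bound for the underlying proximal point algorithm. The examples supporting the exponent $1/2$ are of two kinds. Those in [4] are infinite-dimensional. Those in [5], and in the recent work of Chen, Sun, Yuan, Zhang and Zhao [6], change with the iteration at which the bound is tested. As [6, Remark 1] points out, an example of the second kind does not provide a single finite-dimensional problem that stays slow.

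We determine how slow a single problem can stay. Suppose that
$$\min\{\dim\mathscr N,\ \dim\mathscr M\}\le m \tag{1.3}$$
for an integer $m\ge1$, and define
$$\alpha_m=\min_{q\ge1}\frac{q^m+2}{2q^{m-1}+2}. \tag{1.4}$$
Thus $\alpha_1=\alpha_2=\alpha_3=3/4$, $\alpha_8\approx0.687$, and $\alpha_m=\frac12+\frac{1+\log m}{2m}+O(m^{-2}\log^2m)$. Assuming only convexity, the existence of $(X^*,W^*)$, and (1.3), we prove that
$$\liminf_{\nu\to\infty}\ \nu^\alpha\Delta_\nu=0\qquad\text{for every }\alpha<\alpha_m . \tag{1.5}$$
The gaps in the subsequence are bounded uniformly over all such problems. Conversely, for every $m\ge8$ and $\alpha>\alpha_m$ we construct a two-scenario problem with $\dim\mathscr M=m$ on which $\Delta_\nu\ge c\nu^{-\alpha}$ for all $\nu$. For $m\le7$, (1.5) holds but we do not know the best exponent.

We also locate the slow iterations. Beyond an initial stretch, those with $\Delta_\nu>\varepsilon R\nu^{-1/2}$ lie in at most $m$ intervals whose endpoints have ratio roughly $\varepsilon^{-2}$. Some exceptions must be allowed, because for the full sequence the second estimate in (1.2) turns out to be optimal already when $m=1$.

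The explanation is that slow progress is an oscillation between policies and prices. An oscillation occupies a direction in $\mathscr N$ and a direction in $\mathscr M$, and oscillations of different frequencies occupy nearly orthogonal directions in *each* of the two spaces. A direction can be used again, but only much later. The number $\alpha_m$ comes from the best schedule for reusing $m$ directions.

**2. General framework.** From now on $\mathscr E$ may be any real Hilbert space, $\mathscr N$ any closed subspace, and $\mathscr M=\mathscr N^\perp$. The orthogonal projections on $\mathscr N$ and $\mathscr M$ are $J$ and $K$. The function $F:\mathscr E\to(-\infty,\infty]$ is closed, proper and convex, and $r>0$ is fixed.

PROGRESSIVE HEDGING ALGORITHM [1]. *Start from any $\hat X^0\in\mathscr N$ and $W^0\in\mathscr M$, and repeat the following for $\nu=1,2,\dots$*

*Step* 1. *Let $X^\nu$ minimize $F(X)+\langle X,W^{\nu-1}\rangle+\frac r2\|X-\hat X^{\nu-1}\|^2$ over $\mathscr E$. In a scenario model this is done one scenario at a time.*

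*Step* 2. *Set $\hat X^\nu=JX^\nu$ and $W^\nu=W^{\nu-1}+rKX^\nu$.*

The number $m$ in (1.3) can be far smaller than $\dim\mathscr E$. In a two-stage model with $n_1$ first-stage variables, $\dim\mathscr M=(|S|-1)n_1$, however many recourse variables there are. If the recourse variables are left out of the proximal term, they can be minimized out of $f_s$. Then $\mathscr N$ consists of the constant policies, and one can take $m=n_1$ *whatever the number of scenarios*. This remains true when $\mathscr E$ is an $L^2$ space over a general probability space.

The algorithm is a case of Spingarn's method of partial inverses [7], and hence of the proximal point algorithm [8]. Linear rates are known under additional hypotheses, for instance for linear-quadratic problems with unique primal and dual solutions [1, Theorem 5.2]. Steps of order $o(1/\nu)$ are known for Douglas–Rachford splitting on the real line [4]. Residuals of order $1/\nu$ can be obtained in general by changing the iteration, as in Kim [9]. Here the iteration is unchanged and no error bound is assumed.

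The dependence on only one of the two dimensions cannot follow from monotonicity alone. If $\partial F$ is replaced by a general maximal monotone operator and $\mathscr M=\{0\}$, the method becomes the general proximal point algorithm, to which the infinite-dimensional examples of [4] apply. We therefore work with the subgradient inequalities between all pairs of iterates. Using these as a complete description of a run is the convex interpolation idea of Taylor, Hendrickx and Glineur [10].

The other borrowed tools are the Littlewood–Paley decomposition with Bernstein's inequalities [11, Chapter 2], and the trace argument behind Welch's bound [12]. Our examples start from planar rotations, as do those in [4] and [5], but they place infinitely many rotations in finitely many planes.

The basic inequalities are collected in §3, and orthogonality is established in §4. The rate theorems are in §5 and the examples in §6. The letters $c,C$ denote positive constants that do not depend on any running index. In §4 they are absolute.

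**3. Basic assumptions and properties.** Whenever the algorithm is discussed we assume (1.3) and the existence of a pair
$$X^*\in\mathscr N,\qquad W^*\in\mathscr M,\qquad -W^*\in\partial F(X^*). \tag{3.1}$$
We fix any such pair and define $R$ as in §1. With exact minimization the case $R=0$ is trivial, so let $R>0$.

For a sequence $z$, write $Dz_k=z_k-z_{k-1}$. Let $H,H'$ be real Hilbert spaces, with norms written $|\cdot|$. A sequence $Z_k=(V_k,Y_k)\in H\times H'$, $k\ge0$, will be called an *orbit* if there are numbers $a_j,b_l\ge0$ such that for all $j,l\ge1$
$$e(j,l):=a_j+b_l+\langle DV_j,V_l\rangle+\langle Y_j,DY_l\rangle\ge0,\qquad e(j,j)=0. \tag{3.2}$$
Its steps are $d_k=|DZ_k|$, and it is *normalized* if $|Z_0|\le1$. A scalar multiple of an orbit is an orbit. Interchanging $V$ with $Y$, and $a$ with $b$, also gives an orbit.

We say that an orbit has *rank at most $m$* in either of two cases:

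(i) $H$ or $H'$ has dimension at most $m$;

(ii) $H=H'$ has dimension at most $2m+1$, and $V=Y$.

PROPOSITION 3.1. (a) *For the algorithm, $V_k=(\hat X^k-X^*)/R$ and $Y_k=(W^k-W^*)/(rR)$ form a normalized orbit of rank at most $m$, with $d_k=\Delta_k/R$.*

(b) *Let $z_k$ be the iterates of a firmly nonexpansive mapping with a fixed point $z^*\ne z_0$. Then $V_k=Y_k=(z_k-z^*)/(\sqrt2\,|z_0-z^*|)$ defines a normalized orbit, with $d_k=|Dz_k|/|z_0-z^*|$.*

PROOF. (a) By (3.1), the convex function
$$\Phi(U)=\big[F(X^*+RU)-F(X^*)+R\langle W^*,U\rangle\big]/(rR^2)$$
is nonnegative and vanishes at $0$. Put $U_k=(X^k-X^*)/R=V_k+DY_k$ and $g_k=-Y_k-DV_k$. The optimality condition in Step 1 reads $g_k\in\partial\Phi(U_k)$. Set
$$a_j=\langle g_j,U_j\rangle-\Phi(U_j),\qquad b_l=\Phi(U_l). \tag{3.3}$$
Both are nonnegative. Since $\mathscr N\perp\mathscr M$,
$$e(j,l)=\Phi(U_l)-\Phi(U_j)-\langle g_j,U_l-U_j\rangle, \tag{3.4}$$
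which gives (3.2).

(b) Take $a_j=b_j=-\langle DV_j,V_j\rangle$. Then $e(j,l)=-\langle DV_j-DV_l,V_j-V_l\rangle$. All these numbers are nonnegative by firm nonexpansiveness. □

A second form of (3.2) will be useful. With
$$\ell_k=b_k+\langle Y_k,DY_k\rangle=-a_k-\langle DV_k,V_k\rangle \tag{3.5}$$
we have $|\ell_k|\le d_k|Z_k|$ and
$$e(j,l)=\ell_l-\ell_j+\langle DV_j,V_l-V_j\rangle-\langle DY_l,Y_l-Y_j\rangle. \tag{3.6}$$
Conversely, given any sequences $Z_k\to0$ and $\ell_k\to0$, we may define $a,b,e$ by (3.5) and (3.6). Then
$$a_j=\lim_{l\to\infty}e(j,l),\qquad b_l=\lim_{j\to\infty}e(j,l), \tag{3.7}$$
so $Z$ is an orbit as soon as the expression (3.6) is nonnegative.

PROPOSITION 3.2. *For a normalized orbit, $|Z_k|$ and $d_k$ are nonincreasing, and*
$$\sum_{j\ge1}(a_j+b_j)\le\tfrac12,\qquad d_k\le k^{-1/2},\qquad \sum_{j>k}|D^2Z_j|^2\le d_k^2. \tag{3.8}$$
*Moreover, for $1\le k<k'$,*
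$$\sum_{j=k+1}^{k'}d_j^2\le 2d_k+2\sum_{j=k}^{k'}|DV_j|^2. \tag{3.9}$$

PROOF. The equation $e(k,k)=0$ says that
$$|Z_{k-1}|^2-|Z_k|^2=d_k^2+2(a_k+b_k).$$
Also $e(j,l)+e(l,j)=-\langle DZ_j-DZ_l,Z_j-Z_l\rangle$. For $j=k+1$ and $l=k$ this gives
$$d_{k+1}^2+|D^2Z_{k+1}|^2\le d_k^2.$$
These two relations imply the monotonicity assertions and, by summation, (3.8).

Next, $e(j-1,j)\ge0$ gives
$$|DY_j|^2\le\ell_j-\ell_{j-1}+\tfrac12|DV_{j-1}|^2+\tfrac12|DV_j|^2.$$
Add $|DV_j|^2$ to both sides, sum over $k<j\le k'$, and use $|\ell_k|,|\ell_{k'}|\le d_k$ to get (3.9). □

In Proposition 3.1(a) we have $F(X^\nu)-F(X^*)=rR^2b_\nu-\langle W^*,KX^\nu\rangle$, with $0\le b_\nu\le-\langle DZ_\nu,Z_\nu\rangle\le d_\nu$. Hence
$$\|X^\nu-\hat X^\nu\|\le\Delta_\nu,\qquad |F(X^\nu)-\min(\mathscr P)|\le(rR+\|W^*\|)\Delta_\nu. \tag{3.10}$$
Every bound on $\Delta_\nu$ is therefore also a bound on the failure of implementability and on the error in cost.

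The next result shows that one extra coordinate can absorb small violations of (3.2).

PROPOSITION 3.3. *Let $0<\eta\le1$. Let $(V_k,Y_k)$ be a sequence, and let $a_j,b_l$ be real numbers for which the expression $e$ in (3.2) satisfies $e(j,j)=0$. Suppose that, with $k=\min\{j,l\}$ and $h=|j-l|$,*
$$e(j,l)\ge-C\min\{h,k\}^2k^{-3-2\eta},\qquad a_k,\ b_k\ge-Ck^{-1-2\eta}. \tag{3.11}$$
*Then there is a positive real sequence $\xi$ such that $((V,\xi),Y)$ and $(V,(Y,\xi))$ are both orbits.*

PROOF. Let $p=2+1/\eta$. Define $\xi_k>0$ by $\xi_0=1$ and $\xi_k+\xi_k^{p-1}=\xi_{k-1}$. The numbers $w_k=\xi_k^{-1/\eta}\ge1$ satisfy
$$w_k-w_{k-1}=w_k\big[1-(1+1/w_k)^{-1/\eta}\big]\in[c,C].$$
Thus $ck^{-\eta}\le\xi_k\le Ck^{-\eta}$ for $k\ge1$.

Attach to the sequence $(\xi,0)$ the numbers $a_j^0=(1-1/p)\xi_j^p$ and $b_l^0=\xi_l^p/p$. Then $a^0_k,b^0_k\ge ck^{-1-2\eta}$, and Taylor's formula with integral remainder gives
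$$e^0(j,l)=\frac{\xi_l^p-\xi_j^p}{p}-\xi_j^{p-1}(\xi_l-\xi_j)\ge c\,\xi_k^{p-2}(\xi_l-\xi_j)^2.$$
Here $\xi_k^{p-2}\ge c/k$. Summing the first $\min\{h,k\}$ steps after $k$ gives $|\xi_l-\xi_j|\ge c\min\{h,k\}k^{-1-\eta}$. Therefore
$$e^0(j,l)\ge c\min\{h,k\}^2k^{-3-2\eta}.$$
The same lower bounds hold for $(0,\xi)$ by interchange. When a coordinate is adjoined, the quantities $a,b,e$ add. Multiplying $\xi$ by a large constant makes all the sums nonnegative. □

**4. Frequencies and orthogonality.** Sequences in this section are indexed by $\mathbb Z$, and $\|\cdot\|_p$ is the $\ell^p$ norm. The Fourier symbol of $D$ on $[-\pi,\pi]$ is $\sigma(\omega)=1-e^{-i\omega}$, which satisfies $|\omega|/2\le|\sigma(\omega)|\le|\omega|$.

Fix a smooth, real, even function $\chi$, supported in $\frac12\le|\omega|\le2$, with $\sum_{i\in\mathbb Z}\chi(2^i\omega)^2=1$ for $\omega\neq0$. A *frequency* is a number $\theta\in\{1,\frac12,\frac14,\dots\}$. Let $P_\theta$ be the convolution operator with symbol $\chi(\omega/\theta)$. We need the following standard inequalities.

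PROPOSITION 4.1. *There is an absolute constant $C_0\ge1$ such that, for every summable sequence $f$ in a Hilbert space and $p\in\{1,2,\infty\}$,*
$$\|P_\theta f\|_p\le C_0\|f\|_p,\qquad C_0^{-1}\theta\|P_\theta f\|_p\le\|DP_\theta f\|_p\le C_0\theta\|P_\theta f\|_p .$$

PROOF. If $\mu$ is smooth and supported in $[-3,3]$, the symbol $\mu(\omega/\theta)$ has kernel $\theta\check\mu(\theta j)$, where $|\check\mu(t)|\le C\|\mu\|_{C^2}/(1+t^2)$. The $\ell^1$ norm of this kernel is at most $C\|\mu\|_{C^2}$.

Choose a smooth even $\tilde\chi$, supported in $\frac13\le|\omega|\le3$ and equal to 1 on the support of $\chi$. Apply the observation to $\chi(\omega)$, $\tilde\chi(\omega)\sigma(\theta\omega)/\theta$ and $\tilde\chi(\omega)\theta/\sigma(\theta\omega)$. Their $C^2$ norms are bounded uniformly in $\theta\le1$. □

Call two frequencies *separated* if one is at least $\Gamma=2C_0^2$ times the other.

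For an integer $k\ge1$, let $\psi^k$ vanish outside $[k,4k]$, rise linearly from 0 to 1 on $[k,2k]$, equal 1 on $[2k,3k]$, and fall linearly to 0 on $[3k,4k]$. Then $\sum_j\psi_j^k=2k$ and $\sum_j|D\psi_j^k|=2$.

PROPOSITION 4.2. *For a normalized orbit and $k\le k'$, put $u=P_\theta(\psi^kV)$, $u'=P_{\theta'}(\psi^{k'}V)$ and $G(j,l)=\langle u_j,u'_l\rangle$.*

(a) *If $\theta$ and $\theta'$ are separated, then $\|G\|_2^2\le C(k'/\theta)\|u\|_\infty\|u'\|_\infty$.*

(b) *If $V=Y$, $k=k'$ and $\theta=\theta'$, then $\|G\|_2^2\le\frac12\|u\|_2^4+C(k/\theta)\|u\|_\infty^2$.*

PROOF. Write $\psi=\psi^k$, $\psi'=\psi^{k'}$, $(x,y)=\psi Z$ and $(x',y')=\psi'Z$. The finitely supported array
$$B(j,l)=\langle Dx_j,x'_l\rangle+\langle y_j,Dy'_l\rangle$$
has sum zero. From $Dx_j=\psi_jDV_j+(D\psi_j)V_{j-1}$, the similar formula for $Dy'_l$, and (3.2), we get
$$B(j,l)\ge-\psi_j\psi'_l(a_j+b_l)-|D\psi_j|\psi'_l-\psi_j|D\psi'_l|.$$
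By (3.8), the negative part of $B$ has sum at most $9k'$. Hence $\|B\|_1\le18k'$. Interchanging the two cutoffs gives the same bound for the array $\langle x_j,Dx'_l\rangle+\langle Dy_j,y'_l\rangle$.

Let $\tilde G(j,l)=\langle(P_\theta y)_j,(P_{\theta'}y')_l\rangle$, and let $D_1,D_2$ be the differences in $j$ and $l$. Applying $P_\theta$ in $j$ and $P_{\theta'}$ in $l$ to the two arrays, we obtain
$$\|D_1G+D_2\tilde G\|_1+\|D_2G+D_1\tilde G\|_1\le Ck'. \tag{4.1}$$

(a) If $\theta\ge\Gamma\theta'$, then Proposition 4.1 and (4.1) give
$$\theta(\|G\|_1+\|\tilde G\|_1)\le C_0(\|D_1G\|_1+\|D_1\tilde G\|_1)\le Ck'+C_0^2\theta'(\|G\|_1+\|\tilde G\|_1).$$
The last term is at most half the left side, so $\|G\|_1\le Ck'/\theta$. If $\theta'\ge\Gamma\theta$, the same argument in the other variable gives $\|G\|_1\le Ck'/\theta'\le Ck'/\theta$. Now use $\|G\|_2^2\le\|G\|_1\|G\|_\infty$.

(b) The Fourier transform satisfies $|\hat G(\omega,\omega')|\le|\hat u(\omega)||\hat u(\omega')|$, and $|\hat u|$ is even. The region $\omega\omega'<0$ therefore contributes at most $\frac12\|u\|_2^4$ to $\|G\|_2^2$.

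On the rest of the support of $\hat G$ we have $|\sigma(\omega)+\sigma(\omega')|\ge|\sin\omega+\sin\omega'|\ge c\theta$. That region contributes at most $C\theta^{-2}\|(D_1+D_2)G\|_2^2$. Since $\tilde G=G$, the array $(D_1+D_2)G$ has $\ell^1$ norm at most $Ck$ by (4.1). Its $\ell^\infty$ norm is at most $2C_0\theta\|u\|_\infty^2$. The assertion follows. □

For $\Lambda\ge1$, call an index $k$ *$\Lambda$-regular* if
$$d_k\le\Lambda d_{4k}\qquad\text{and}\qquad kd_k\ge100\Lambda^2. \tag{4.2}$$
For such an index put $L_k=1+\log\big(\Lambda/(\sqrt k\,d_k)\big)\ge1$.

THEOREM 4.3. *Consider a normalized orbit of rank at most $m$. To each $\Lambda$-regular index $k$ one can assign a frequency $\theta_k$, with*
$$\frac{d_k}{12\Lambda}\le\theta_k\le\frac{32\Lambda}{\sqrt k}, \tag{4.3}$$
*so that the following holds. Among any $m+1$ regular indices with pairwise separated frequencies there are $k\le k'$, possibly equal, such that*
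$$k\,d_kd_{k'}\le Cm^2\Lambda^4L_kL_{k'}\,\theta_{k'}. \tag{4.4}$$

PROOF. In case (i) of the definition of rank we may assume $\dim H\le m$.

Let $k$ be regular, $d=d_k$ and $x=\psi^kV$. By (3.8) and (4.2), $\sqrt k\ge100\Lambda^2$ and $1/k\le d/100$. We have
$$D^2x_j=\psi^k_jD^2V_j+2(D\psi^k_j)DV_{j-1}+(D^2\psi^k_j)V_{j-2}.$$
The sequence $D^2\psi^k$ has four nonzero terms, each of size $1/k$. Consequently
$$\|x\|_2^2\le2k,\qquad\|Dx\|_\infty\le2d,\qquad\|D^2x\|_2\le d+2d\sqrt{2/k}+2/k\le2d. \tag{4.5}$$
Since $Dx_j=DV_j$ for $2k<j\le3k$, inequality (3.9) between $2k+1$ and $3k$ gives $(k-1)d^2/\Lambda^2\le2d+2\|Dx\|_2^2$. By (4.2), this implies
$$\|Dx\|_2^2\ge kd^2/(4\Lambda^2).$$

By (4.5) and Plancherel's formula, each of the regions $|\omega|\le d/(6\Lambda)$ and $|\omega|\ge16\Lambda/\sqrt k$ contributes at most $kd^2/(16\Lambda^2)$ to $\|Dx\|_2^2$. On the region between them, the functions $\chi(\omega/\theta)^2$ with $\theta$ in the range (4.3) sum to 1. There are at most $CL_k$ such frequencies. One of them, which we take as $\theta_k$, therefore gives a sequence $u^k=P_{\theta_k}x$ with
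$$\|Du^k\|_2^2\ge ckd^2/(\Lambda^2L_k).$$
Proposition 4.1 yields $\|u^k\|_2^2\ge ckd^2/(\Lambda^2L_k\theta_k^2)$ and $\|u^k\|_\infty\le Cd/\theta_k$. Hence
$$\frac{\|u^k\|_\infty}{\|u^k\|_2^2}\le\frac{C\Lambda^2L_k\theta_k}{kd_k}. \tag{4.6}$$

Define positive semidefinite operators of trace 1 on $H$ by
$$Q_k=\|u^k\|_2^{-2}\sum_j u_j^k\otimes u_j^k .$$
Then $\operatorname{tr}(Q_kQ_{k'})=\|u^k\|_2^{-2}\|u^{k'}\|_2^{-2}\sum_{j,l}\langle u^k_j,u^{k'}_l\rangle^2$.

Take $m+1$ regular indices with pairwise separated frequencies. Let $\delta$ be the maximum of $C\Lambda^4L_kL_{k'}\theta_{k'}/(kd_kd_{k'})$ over the pairs $k\le k'$ among them, where $C$ is a sufficiently large absolute constant. Proposition 4.2 and (4.6) give $\operatorname{tr}(Q_kQ_{k'})\le\delta$ for $k\ne k'$. We always have $\operatorname{tr}Q_k^2\le1$, and in case (ii) we have $\operatorname{tr}Q_k^2\le\frac12+\delta$.

The sum $Q$ of these $m+1$ operators satisfies $(m+1)^2=(\operatorname{tr}Q)^2\le\dim H\cdot\operatorname{tr}Q^2$. In cases (i) and (ii), respectively, this gives
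$$m+1\le m\big(1+(m+1)\delta\big),\qquad m+1\le(2m+1)\big(\tfrac12+(m+1)\delta\big).$$
In both cases $\delta\ge1/(12m^2)$, which is (4.4). □

**5. Rates of convergence in the convex case.** We treat exact minimization first and approximate minimization at the end. We begin with the properties of the exponent (1.4).

PROPOSITION 5.1. *One has $\frac12<\alpha_m\le\frac34$, with $\alpha_m=\frac34$ exactly when $m\le3$. For $m\ge4$, a minimizer $q$ in (1.4) satisfies*
$$1<q=\frac{2(m-1)\alpha_m}{m}<\frac32,\qquad \alpha_mq^{m-1}=m(1-\alpha_m). \tag{5.1}$$
*As $m\to\infty$, $\alpha_m=\frac12+\frac{1+\log m}{2m}+O(m^{-2}\log^2m)$.*

PROOF. The quotient in (1.4) exceeds $\frac12$, tends to infinity with $q$, and equals $\frac34$ at $q=1$. It is at least $\frac34$ exactly when $2q^m-3q^{m-1}+1\ge0$. For $m\le3$ this polynomial is nondecreasing on $[1,\infty)$. For $m\ge4$ its derivative at 1 is negative.

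In the latter case, the nonnegative function $q^m-2\alpha_mq^{m-1}+2-2\alpha_m$ vanishes at a minimizer $q>1$, and so does its derivative. These two equations give (5.1).

From (5.1), $m/3\le q^{m-1}\le m$, so $q-1$ and $2\alpha_m-1$ are $O(m^{-1}\log m)$. The second equation then gives $\log q=m^{-1}\log m+O(m^{-2}\log m)$. Substitution in the first proves the expansion. □

THEOREM 5.2. *For each $\alpha<\alpha_m$ there is a number $\kappa$, depending only on $m$ and $\alpha$, with the following property. Consider the algorithm with exact minimization on any convex problem satisfying (1.3) and (3.1). Then every interval $[\mu,\mu^\kappa]$ with $\mu\ge2$ contains an index $\nu$ such that*
$$\Delta_\nu\le R\,\nu^{-\alpha}. \tag{5.2}$$
*In particular, (1.5) holds.*

PROOF. We prove the corresponding assertion $d_\nu\le\nu^{-\alpha}$ for all normalized orbits of rank at most $m$. We may assume $\alpha>\frac12$. The inequality $\alpha<\alpha_m$ means that $q^{m-1}(\alpha-q/2)<1-\alpha$ for all $q\ge1$. By compactness of $[1,2\alpha]$, there is $\lambda>1$ with
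$$\lambda^mq^{m-1}(\alpha-q/2)<1-\alpha\qquad\text{for all }q\ge1. \tag{5.3}$$
Put $\bar n=1+\log(2\alpha)/\log\lambda$. Fix an integer $N>m^2\bar n^2$, and let $\kappa=\lambda^{N+1}$. It suffices to prove the assertion for $\mu$ above a threshold depending only on $m$ and $\alpha$, since the remaining $\mu\ge2$ are then covered by enlarging $\kappa$.

If no such threshold exists, there is a sequence of orbits, with numbers $\tau\to\infty$, for which
$$d_\nu>\nu^{-\alpha}\qquad\text{whenever }e^\tau\le\nu\le e^{\kappa\tau}. \tag{5.4}$$

We first find regular indices. Let $\Lambda=e^{\sqrt\tau}$ and $\bar g=\lceil\kappa\sqrt\tau\rceil$. For each $i=1,\dots,N$, consider the indices $4^g\lceil e^{\lambda^i\tau}\rceil$ with $0\le g\le\bar g$. For large $\tau$ they all lie in the range of (5.4). One of those with $g<\bar g$, say $k_i$, satisfies $d_{k_i}\le\Lambda d_{4k_i}$. Otherwise the step at the last index would be at most $\Lambda^{-\bar g}\le e^{-\kappa\tau}$, contrary to (5.4).

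We have $\log k_i=\lambda^i\tau+o(\tau)$. By (5.4), $k_i$ is $\Lambda$-regular for large $\tau$, and $L_{k_i}=O(\tau)$. In view of (4.3), we can pass to a subsequence along which
$$-\tau^{-1}\log\theta_{k_i}\to\varphi_i,\qquad \tfrac12\lambda^i\le\varphi_i\le\alpha\lambda^i\qquad(1\le i\le N). \tag{5.5}$$
Frequencies with different limits $\varphi_i$ are eventually separated. Taking logarithms in (4.4) and using (5.4), we find that among any $m+1$ indices with distinct values of $\varphi$ there are $i\le i'$ such that
$$(1-\alpha)\lambda^i\le\alpha\lambda^{i'}-\varphi_{i'}. \tag{5.6}$$

We now contradict this by counting. Partition $\{1,\dots,N\}$ into classes according to the value of $\varphi_i$. Let $I$ be a class with $n$ elements, least element $i$, and common value $\varphi$. Put $q=\lambda^{n-1}$. The largest element of $I$ is at least $i+n-1$, so (5.5) gives $\frac12q\lambda^i\le\varphi\le\alpha\lambda^i$. Thus $n\le\bar n$, and by (5.3),
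$$\alpha\lambda^i-\varphi\le\lambda^i(\alpha-q/2)<(1-\alpha)\lambda^{\,i-(m-1)n-1}. \tag{5.7}$$

Enlarge $I$ by the $(m-1)n+1$ integers immediately below $i$. The enlarged class has $mn+1$ elements. For each of its elements $g$ there is $i'\in I$ with
$$i'\ge g,\qquad \alpha\lambda^{i'}-\varphi_{i'}<(1-\alpha)\lambda^g. \tag{5.8}$$
For an added element take $i'=i$ and use (5.7). For $g\in I$ take $i'=g$, and use (5.5) together with $\alpha-\frac12<1-\alpha$.

No integer $g$ belongs to $m+1$ enlarged classes, because the corresponding indices in (5.8) would violate (5.6). All enlarged classes lie in $[1-m\bar n,N]$, and there are at least $N/\bar n$ classes. Adding their sizes gives
$$mN+N/\bar n\le m(N+m\bar n),$$
contrary to the choice of $N$.

Proposition 3.1(a) now yields (5.2). Applying it with an exponent between $\alpha$ and $\alpha_m$ yields (1.5). □

The next theorem describes where the classical bound can be nearly attained.

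THEOREM 5.3. *For each $\delta\in(0,1]$ there is a number $A$, depending only on $m$ and $\delta$, with the following property. Under the assumptions of Theorem 5.2, for every $\varepsilon\in(0,1)$ the indices satisfying*
$$\nu>A\varepsilon^{-4-\delta},\qquad \Delta_\nu>\varepsilon R\,\nu^{-1/2} \tag{5.9}$$
*lie in at most $m$ intervals of the form $[\mu,\,A\varepsilon^{-2-\delta}\mu]$.*

*Consequently, for every $\beta>0$,*
$$\limsup_{N\to\infty}\frac1{\log N}\sum\Big\{\frac1\nu\ :\ \nu\le N,\ \Delta_\nu>R\,\nu^{-1/2-\beta}\Big\}\le(2m+4)\beta. \tag{5.10}$$

PROOF. Again we work with any normalized orbit of rank at most $m$. Put $\Lambda=2\cdot4^{2/\delta}$ and $s_g=2^gd_{4^g}\le1$. Let $\nu$ satisfy (5.9), and choose $i$ with $4^i\le\nu<4^{i+1}$. Then $s_i>\varepsilon/2$.

Let $h$ be the largest integer in $[0,i-1]$ with $d_{4^h}\le\Lambda d_{4^{h+1}}$, or $h=-1$ if there is none. We have
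$$1\ge s_{h+1}\ge(\Lambda/2)^{i-h-1}\varepsilon/2.$$
Hence $4^{i-h-1}\le2\varepsilon^{-\delta/2}$, and $k=4^h$ satisfies
$$k\le\nu\le32\,\varepsilon^{-\delta/2}k,\qquad k>(A/32)\,\varepsilon^{-4-\delta/2}. \tag{5.11}$$
For large $A$ this forces $h\ge0$. Then $\sqrt k\,d_k=s_h\ge s_{h+1}/2\ge\varepsilon/4$. It follows, again for large $A$, that $k$ is $\Lambda$-regular, with $L_k\le1+\log(4\Lambda/\varepsilon)$.

If two indices $k\le k'$ obtained in this way satisfied (4.4), then (4.3) would give
$$\sqrt k\,\varepsilon^2\le Cm^2\Lambda^5\big(1+\log(4\Lambda/\varepsilon)\big)^2.$$
By (5.11) this is false for all $\varepsilon\in(0,1)$ once $A$ is large enough in terms of $m$ and $\delta$. By Theorem 4.3, a maximal pairwise separated family of the frequencies $\theta_k$ so obtained has at most $m$ members. Each of these frequencies is within a factor $\Gamma$ of a member of that family.

Finally, (4.3) and (5.11) give
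$$\frac{\varepsilon^2}{(12\Lambda\theta_k)^2}\le\frac{\varepsilon^2}{d_k^2}\le\frac{\varepsilon^2}{d_\nu^2}<\nu\le32\,\varepsilon^{-\delta/2}\Big(\frac{32\Lambda}{\theta_k}\Big)^2 .$$
This produces the $m$ intervals, after a last enlargement of $A$.

For (5.10), take $\varepsilon=N^{-\beta}$. The sum is then at most $[4+\delta+m(2+\delta)]\beta\log N+O(1)$. Let $N\to\infty$ and then $\delta\to0$. □

Both proofs used only the rank of the orbit, so they also cover the general proximal point algorithm.

THEOREM 5.4. *Let $z_\nu$ be the iterates of a firmly nonexpansive mapping of a Euclidean space of dimension at most $2m+1$, with a fixed point $z^*$. Then the conclusions of Theorems 5.2 and 5.3 hold with $\Delta_\nu=|z_\nu-z_{\nu-1}|$ and $R=|z_0-z^*|$.*

PROOF. If $R>0$, the orbit in Proposition 3.1(b) has rank at most $m$, by case (ii) of the definition. □

The last theorem of this section covers the geometrically decreasing tolerances of [1, Theorem 5.4].

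THEOREM 5.5. *Assume (1.3) and (3.1). Suppose that Step 1 is performed approximately, with*
$$\operatorname{dist}\big(0,\ \partial F(X^\nu)+W^{\nu-1}+r(X^\nu-\hat X^{\nu-1})\big)=O(\nu^{-3-2\eta})$$
*for some $\eta\in(0,1]$. Then the conclusions of Theorems 5.2 and 5.3 hold with $R$ replaced by a finite constant depending on the run.*

PROOF. By strong convexity, each new pair is within $O(\nu^{-3-2\eta})$, in $\|\cdot\|_r$, of the pair that an exact step would produce. An exact step does not increase the distance to $(X^*,W^*)$, by Proposition 3.2. The iterates are therefore bounded.

Use the notation of Proposition 3.1(a) with 1 in place of $R$. Now $g_j+\zeta_j\in\partial\Phi(U_j)$ for some $\zeta_j=O(j^{-3-2\eta})$. From (3.3) and (3.4),
$$b_l\ge0,\qquad a_j\ge-\langle\zeta_j,U_j\rangle,\qquad e(j,l)\ge\langle\zeta_j,U_l-U_j\rangle,\qquad e(j,j)=0.$$
The $U_j$ are bounded, so (3.11) holds. Apply Proposition 3.3, leaving unchanged a component whose space has dimension at most $m$. The result is an orbit of rank at most $m$ whose steps are at least $\Delta_\nu$. It remains only to normalize that orbit. □

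**6. Sharpness of the rates.** It is enough to construct orbits, because they can be realized by scenario problems.

PROPOSITION 6.1. *For every orbit in $\mathbb R^{m+1}\times\mathbb R^m$ and every $r>0$, there is a two-stage problem with two scenarios, finite convex costs and compact convex feasible sets, such that $\dim\mathscr M=m$, (3.1) holds, and an exact run of the algorithm has $\Delta_\nu=d_\nu$ and $R=|Z_0|$.*

PROOF. Take scenarios $+$ and $-$ of equal weight. The first-stage decision $u\in\mathbb R^m$ must be common to them, while the second-stage decision $v\in\mathbb R^{m+1}$ may differ. Thus $\dim\mathscr M=m$. Put
$$f_\pm(u,v)=r\max\Big\{0,\ \sup_{j\ge1}\big(-a_j\mp Y_j\cdot u-DV_j\cdot v\big)\Big\}.$$
These functions are finite and convex, since the orbit is bounded and $a_j\ge0$. They are minimized at the origin. Set
$$X^l(\pm)=(\pm DY_l,V_l),\qquad \hat X^l(\pm)=(0,V_l),\qquad W^l(\pm)=(\pm rY_l,0).$$
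Let $C_\pm$ be a closed ball about the origin containing all $X^l(\pm)$ and $\hat X^0(\pm)$. Then (3.1) holds with $X^*=W^*=0$.

At $X^l(\pm)$, the $j$th term of the supremum equals $b_l-e(j,l)$. The maximum is therefore attained by the term $j=l$, and $-r(\pm Y_l,DV_l)\in\partial f_\pm(X^l(\pm))$. This is the optimality condition for Step 1. Step 2 and the formulas for $\Delta_\nu$ and $R$ are immediate. □

The building block is a damped rotation whose amplitude follows a power law between two prescribed times.

PROPOSITION 6.2. *Let $\frac12<\alpha<1$, $T'\ge4$ and $T\ge2\sqrt{T'}$. There is an orbit in $\mathbb R\times\mathbb R$ with $|Z_0|=1$ such that, for $k\ge1$,*
$$\frac{|Z_k|}{2\sqrt{T'}}\le d_k\le\frac{3|Z_k|}{2\sqrt{T'}},\qquad |Z_k|\le C\,(T/k)^\alpha e^{-ck/T'}, \tag{6.1}$$
*and $|Z_k|\ge c\,(T/k)^\alpha$ for $T\le k\le T'$. The constants do not depend on $T$ or $T'$.*

PROOF. Let $\beta=1/\alpha\in(1,2)$ and $\theta=1/\sqrt{T'}$. The function
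$$\ell(v,y)=\theta vy+\frac{|v|^{2+\beta}-|y|^{2+\beta}}{(2+\beta)T}$$
is convex in $v$ and concave in $y$, so $\Psi=(\partial_v\ell,-\partial_y\ell)$ is continuous and monotone. By Minty's theorem [13], the identity plus such a mapping is a bijection. We can thus define $Z_0=(1,0)$ and $Z_k+\Psi(Z_k)=Z_{k-1}$. With $\ell_k=\ell(Z_k)$,
$$\ell_j-DV_j(V_l-V_j)\le\ell(V_l,Y_j)\le\ell_l+DY_l(Y_j-Y_l).$$
Hence (3.6) is nonnegative, and $Z$ is an orbit once we know that it tends to 0.

Write $\rho_k=|Z_k|>0$. Then
$$\rho_{k-1}^2=\rho_k^2+2\langle\Psi(Z_k),Z_k\rangle+d_k^2,\qquad \frac{\rho_k^{2+\beta}}{2T}\le\langle\Psi(Z_k),Z_k\rangle\le\frac{\rho_k^{2+\beta}}T .$$
In particular $\rho_k\le1$. The linear part of $\Psi(Z_k)$ has norm $\theta\rho_k$, and the rest has norm at most $\rho_k/T\le\theta\rho_k/2$. This proves the bounds on $d_k$.

With $w_k=\rho_k^{-\beta}$ it follows that
$$1+\frac1{Tw_k}+\frac1{4T'}\le\Big(\frac{\rho_{k-1}}{\rho_k}\Big)^2\le1+\frac2{Tw_k}+\frac9{4T'}\le3.$$
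Since $1<\beta<2$, we have $w_{k-1}\le w_k\le3w_{k-1}$. Using $\sqrt{1+t}\ge1+t/3$ on $[0,1]$, we obtain
$$\Big(1+\frac1{12T'}\Big)w_{k-1}+\frac1{9T}\le w_k\le\Big(1+\frac9{4T'}\Big)w_{k-1}+\frac2T .$$

The upper estimate gives $w_k\le e^{9/4}(1+2k/T)$ for $k\le T'$. In the lower estimate, use the additive term for the first $\lceil k/2\rceil$ steps and the factor for the remaining ones. This gives $w_k\ge c(k/T)e^{ck/T'}$ for all $k\ge1$. Since $\rho_k=w_k^{-\alpha}$, the proof is complete. □

We now distribute infinitely many such rotations cyclically over $m$ planes. Write $i\sim i'$ when $i\ne i'$ and $i\equiv i'\pmod m$. Sums over $i\sim i'$ are over ordered pairs.

PROPOSITION 6.3. *Let $Z^i$, $i\ge0$, be orbits in $\mathbb R\times\mathbb R$ that tend to 0, with steps $d^i_k$ and with $\sum_i|Z_0^i|<\infty$. Suppose that for some $\eta\in(0,1]$ and all $k\ge1$,*
$$\sum_{i\sim i'}d_k^id_k^{i'}\le Ck^{-3-2\eta},\qquad\sum_{i\sim i'}d_k^i|Z_k^{i'}|\le Ck^{-1-2\eta}. \tag{6.2}$$
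*Then there is an orbit in $\mathbb R^{m+1}\times\mathbb R^m$ whose steps satisfy*
$$d_k^2\ge\sum_i(d_k^i)^2-Ck^{-3}. \tag{6.3}$$

PROOF. Form $(V,Y)\in\mathbb R^m\times\mathbb R^m$ by placing in each coordinate plane the sum of the $Z^i$ in one residue class. Put $\ell_k=\sum_i\ell^i_k$. Since $|Z_k^i|\le|Z_0^i|$ and $|\ell_k^i|\le|Z_0^i|^2$, these sums converge absolutely and tend to 0 with $k$.

Expanding (3.6) gives
$$e(j,l)=\sum_ie^i(j,l)+\sum_{i\sim i'}\Big[DV_j^i\,(V_l^{i'}-V_j^{i'})-DY_l^i\,(Y_l^{i'}-Y_j^{i'})\Big].$$
Let $k=\min\{j,l\}$ and $h=|j-l|$. Each bracket has absolute value at most $2d_k^i\min\{hd_k^{i'},\,2|Z_k^{i'}|\}$. Thus
$$e(j,l)\ge-C\min\{hk^{-3-2\eta},\ k^{-1-2\eta}\}.$$
Because $h$ is an integer, this and (3.7) imply (3.11). Proposition 3.3 supplies one more coordinate of $V$ that makes the sequence an orbit. Expanding the squared steps and using (6.2) gives (6.3). □

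THEOREM 6.4. *Let $m\ge8$, $\alpha>\alpha_m$ and $r>0$. There is a two-scenario problem as in Proposition 6.1, with $\dim\mathscr M=m$, and an exact run of the algorithm for which*
$$\Delta_\nu\ge c\,\nu^{-\alpha}\qquad\text{for all }\nu\ge1 .$$
*The same lower bound holds for the iterates of some firmly nonexpansive mapping of $\mathbb R^{2m+1}$ with a fixed point. Thus, for $m\ge8$, the threshold $\alpha_m$ in Theorems 5.2 and 5.4 cannot be increased.*

PROOF. We may assume $\alpha<1$. Let $q$ be a minimizer in (1.4). By (5.1),
$$\alpha_m(1+q^{m-1})=m-(m-1)\alpha_m>3.$$
For $m\ge9$ the inequality follows from $\alpha_m<\frac34$. For $m=8$ it follows from $\alpha_8<0.7$, which is seen by evaluating the quotient in (1.4) at $6/5$. Since $\alpha>\alpha_m$, we can choose $\eta\in(0,1]$ with
$$\alpha(1+q^{m-1})>3+2\eta,\qquad q^{m-1}(\alpha-q/2)>1-\alpha+2\eta. \tag{6.4}$$

Let $T_i=16^{q^i}$. Since $q<\frac32$, we have $T_i\ge2\sqrt{T_{i+1}}$. Let $Z^i$ be the orbit of Proposition 6.2 for $(T,T')=(T_i,T_{i+1})$, multiplied by
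$$A_i=T_i^{-\alpha}\sqrt{T_{i+1}}=T_i^{-(\alpha-q/2)}.$$
These amplitudes are summable, and
$$|Z_k^i|\le A_i,\qquad d_k^i\le\tfrac32T_i^{-\alpha},\qquad d_k^i\le Ck^{-\alpha}e^{-ck/T_{i+1}},$$
$$d_k^i\ge ck^{-\alpha}\qquad\text{for }T_i\le k\le T_{i+1}. \tag{6.5}$$
In particular, $k^\gamma d_k^i\le CT_{i+1}^{\gamma-\alpha}$ for each fixed $\gamma>\alpha$.

If $i\sim i'$ and $i<i'$, then $i'\ge i+m$, and (6.1) gives $d_k^{i'}|Z_k^i|\le3d_k^i|Z_k^{i'}|$. Only the pairs with $i<i'$ need therefore be estimated in (6.2). We have $T_{i+m}=T_{i+1}^{q^{m-1}}$, and any tail sum of a fixed negative power of the $T_i$ is bounded by a constant times its first term. Hence
$$k^{3+2\eta}\sum_{i\sim i'}d_k^id_k^{i'}\le C\sum_iT_{i+1}^{\,3+2\eta-\alpha-\alpha q^{m-1}},$$
$$k^{1+2\eta}\sum_{i\sim i'}d_k^i|Z_k^{i'}|\le C\sum_iT_{i+1}^{\,1+2\eta-\alpha-q^{m-1}(\alpha-q/2)} .$$
Both series converge by (6.4), so Proposition 6.3 applies.

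The intervals in (6.5) cover $[16,\infty)$. By (6.3), the resulting orbit has $d_k\ge ck^{-\alpha}$ for all large $k$. By monotonicity of the steps, this holds for all $k$ with a smaller $c$. Proposition 6.1 gives the scenario problem.

For the last assertion, (3.2) shows that the pairs $(Z_k,-DZ_k)$, together with $(0,0)$, form a monotone set in $\mathbb R^{2m+1}\times\mathbb R^{2m+1}$. The resolvent of a maximal monotone extension is everywhere defined and firmly nonexpansive [13]. It fixes 0 and sends $Z_{k-1}$ to $Z_k$. □

The condition $m\ge8$ is what secures the first inequality in (6.4). For smaller $m$ this construction does not reach $\alpha_m$, and the exact threshold remains open.

The number of windows in Theorem 5.3 is optimal for every $m$. Take $m$ orbits from Proposition 6.2 with integer parameters $T=T'=T_i$, multiply each by $m^{-1/2}$, and put them in different planes. The result is a normalized orbit with $d_\nu\ge c(mT_i)^{-1/2}$ for $\nu\le T_i$. For small $\varepsilon$, it has $d_\nu>\varepsilon\nu^{-1/2}$ throughout each interval $(Cm\varepsilon^2T_i,\,T_i]$. The $T_i$ can be arbitrarily large and far apart. So neither the count $m$ nor the exponent 2 in the length of the windows can be lowered.

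It remains to show that exceptional iterations cannot be avoided.

PROPOSITION 6.5. *For every positive sequence $\varepsilon_\nu\to0$ and every $r>0$, there is a problem as in Proposition 6.1, with $m=1$, and an exact run for which $\Delta_\nu\ge\varepsilon_\nu\nu^{-1/2}$ for infinitely many $\nu$.*

PROOF. We may assume $\varepsilon_\nu\ge\nu^{-1/2}$. Let $Z^i$ be $A_i$ times the orbit of Proposition 6.2 with $\alpha=\frac34$ and $T=T'=T_i$. Its step at $k=T_i$ is at least $c_1A_i/\sqrt{T_i}$, with $c_1>0$ absolute.

Choose the parameters recursively, starting from $A_0=1$. Given $A_i$, take an integer $T_i\ge4$, larger than its predecessors, with $2\varepsilon_{T_i}\le c_1A_i$. Then put $A_{i+1}=A_iT_i^{-4}$.

We have $d_k^i\le|Z_k^i|\le CA_iT_i^4k^{-4}$ and $\sum_{i'>i}A_{i'}\le2A_iT_i^{-4}$. Both sums in (6.2) are therefore at most $Ck^{-4}\sum_iA_i^2$, and Proposition 6.3 applies with $\eta=\frac12$. At $k=T_i$ it gives
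$$d_k^2\ge4\varepsilon_k^2/k-Ck^{-3}\ge\varepsilon_k^2/k$$
for all large $i$. Proposition 6.1 completes the proof. □
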